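# Sharp Lower Bounds for Higher-Order Smooth Nonconvex Optimization under Arbitrary Linear Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order methods need $\Omega(\epsilon^{-7/4})$ gradients to find an $\epsilon$-stationary point when the gradient and Hessian are Lipschitz, and $\Omega(\epsilon^{-5/3})$ gradients when further derivatives are Lipschitz. We show that these barriers do not depend on the queries being gradients, or even on their being local. We allow a randomized method to evaluate, exactly and adaptively, any linear functional of the objective. This includes entries of derivatives of any order, Gaussian smoothings, and arbitrary integrals. In every dimension $d$ between a polynomial in $1/\epsilon$ and $\exp(c\epsilon^{-1/4})$, such a method needs $\Omega(d\epsilon^{-7/4})$ queries for smoothness order $p=2$, and $\Omega(d\epsilon^{-5/3})$ queries for every $p\ge3$. A gradient costs $d$ queries, so accelerated gradient methods are optimal among all methods that use linear information, up to a logarithm when $p\ge3$. The hard instance runs a polynomial chain through one Gaussian matrix and masks the chain at every degree.

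## 1 Introduction

Given a smooth function $f:\mathbb R^d\to\mathbb R$ with $f(0)-\inf f\le\Delta$, we ask how much information about $f$ is needed to find a point with
$$\|\nabla f(x)\|\le\epsilon .$$
Suppose the derivatives of orders $1,\dots,p$ are Lipschitz. Accelerated methods then use $O(\epsilon^{-7/4})$ gradients for $p=2$ [5], and $O(\epsilon^{-5/3}\log(1/\epsilon))$ gradients for $p\ge3$ [4].

Both exponents are optimal for the gradient oracle. Zhou [1] proved this for deterministic methods, improving on Carmon et al. [3]. His bounds have since been extended to randomized methods, for $p=2$ in [6, 7], for $p=3$ in [7], and for all $p\ge3$ in [8].

**Table 1.** Lower bounds on the number of oracle calls in high dimension.

| One call returns | Methods | $p=2$ | $p\ge3$ |
|---|---|---|---|
| Value and gradient [1] | deterministic | $\epsilon^{-7/4}$ | $\epsilon^{-5/3}$ |
| Value and gradient [6, 7, 8] | randomized | $\epsilon^{-7/4}$ | $\epsilon^{-5/3}$ |
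| **Any $O(d)$ linear functionals** (Theorem 5.1) | randomized | $\epsilon^{-7/4}$ | $\epsilon^{-5/3}$ |
| **Any one linear functional** (Theorem 5.1) | randomized | $d\epsilon^{-7/4}$ | $d\epsilon^{-5/3}$ |

A gradient is only one way to collect $d$ numbers about $f$. A method could instead read the diagonal of the Hessian, contract a third derivative, or take partial derivatives at $d$ adaptively chosen points. It could also ask for the exact gradient of a Gaussian smoothing of $f$, which depends on the values of $f$ everywhere. The lower bounds above do not cover these options. All of them are linear in $f$, which suggests a single question.

> *Can any choice of linear information improve on accelerated gradient methods?*

In high dimension we show that it cannot, apart from a possible logarithm when $p\ge3$.

- For every $p$, we multiply the lower bound of [1] by $d$ and prove it for randomized methods that query arbitrary linear functionals. The dependence on the gap and on all smoothness constants is retained. The rates in the first two rows of Table 1 are special cases.
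- We construct a hard instance whose analysis makes no use of locality. All blocks of the chain share one $d\times d$ Gaussian matrix, so each step along a block costs order $d$ queries. The links between blocks are polynomials, and a small random polynomial hides them from every linear functional.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix or derivative. The Frobenius norm is $\|\cdot\|_F$, and tensor spaces carry the Frobenius inner product. The letters $c,C$ denote positive absolute constants that may change from line to line. A subscript indicates dependence on a parameter.

## 2 Related Work

**Oracle models.** Arbitrary linear information is a classical model in information-based complexity [11]. With full derivatives through order $p$, the optimal number of calls is $\Theta(\epsilon^{-(p+1)/p})$ [2, 12], but each call returns order $d^p$ numbers. For $p=1$, Xia and Yuan [9] prove that randomized methods need $\Omega(d\epsilon^{-2})$ exact function values. Peng, Tang and Jia [10] prove this bound for deterministic methods that may also query directional derivatives. For matrix problems, see [13, 15] on matrix–vector queries and [14] on rounds of general linear measurements.

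**Techniques we build on.** The separation of each block into an entry and a readout, and the calibration scale $\Gamma_p$, are due to Zhou [1]. Saturated quartic potentials go back to [3]. Zhang et al. [6] use fresh right-hand sides, disclosed on a fixed schedule, with readouts given by matrix functions. The closest work is [8], which masks cubic and quartic terms by Gaussian tensors and compares transcripts through their Gaussian innovations. We adopt both devices. Their analysis controls the span of the query points and requires those points to stay in a quartic core, and neither step is available for nonlocal queries.

Our random matrix estimate combines Gaussian integration by parts for resolvents [16], a stochastic flow similar to that of [17], and Carleman's determinant inequality. The two-copy estimate in Appendix B.3 is the pairwise-correlation argument used in statistical query lower bounds [18].

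## 3 Preliminaries

**Function classes.** Let $\mathcal F^d_{1:p}(\Delta,L_1,\dots,L_p)$ be the set of $f\in C^\infty(\mathbb R^d)$ with $f(0)-\inf f\le\Delta$ and $\sup_x\|D^{q+1}f(x)\|\le L_q$ for $1\le q\le p$. This is the class of [1] in dimension $d$.

**Linear query complexity.** A *linear query* is any linear map $\ell:C^\infty(\mathbb R^d)\to\mathbb R$, and its answer is $\ell(f)$. A method with budget $m$ draws a random seed, chooses each of $\ell_1,\dots,\ell_m$ from the seed and the earlier answers, and outputs a point $x_{\rm out}$. We require only measurability: $x_{\rm out}$, and $\ell_j(g)$ for each fixed function $g$, are measurable in the seed and the answers.

Let $\mathsf Q_\epsilon$ be the least budget with which some method achieves $\|\nabla f(x_{\rm out})\|\le\epsilon$ with probability at least $1/2$ on every $f$ in the class.

**Gaussian measurements.** Put $\sigma=\sqrt{2/d}$. A *GOE matrix* $G$ is $\sigma$ times a standard Gaussian vector in the space of symmetric $d\times d$ matrices.

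*Adaptive measurements* of a random vector are its inner products with orthonormal directions, each chosen from an independent seed and the earlier answers. Orthonormality is no restriction: apply Gram–Schmidt, and replace a redundant direction by any new one. We use the following standard facts.

- **(G1)** Given the seed, adaptive measurements of a standard Gaussian vector are i.i.d. $N(0,1)$. Given the seed and the answers, the remaining component is standard Gaussian on the orthogonal complement of the measured directions.
- **(G2)** For a standard Gaussian vector $z$, $\operatorname{Var}h(z)\le\mathbb E\|\nabla h(z)\|^2$ and $\|h(z)-\mathbb Eh(z)\|_{L^q}\le C\sqrt q\operatorname{Lip}(h)$.
- **(G3)** For symmetric $X,X'$ and a Lipschitz function $\psi$ on $\mathbb R$, $\|\psi(X)-\psi(X')\|_F\le\operatorname{Lip}(\psi)\|X-X'\|_F$.
- **(G4)** $\mathbb P(\|G\|>2+s)\le2e^{-ds^2/4}$ [19]. The expected spectral distribution function of $G$ is uniformly within $Cd^{-1/4}$ of that of the semicircle law $\mu_{\rm sc}$ on $[-2,2]$ [20].

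**Primitive functions.** The Chebyshev polynomials $U_j(2\cos s)=\sin((j+1)s)/\sin s$ are orthonormal for $\mu_{\rm sc}$ and satisfy
$$\sum_{j\ge0}\zeta^jU_j(x)=(1-\zeta x+\zeta^2)^{-1}.\tag{1}$$
Fix an integer $K\ge1$, put $k=400K$, and define the inner product
$$(\psi_1,\psi_2)_k=\int\frac{\psi_1(x)\psi_2(x)}{k^2(2-x)+2}\,d\mu_{\rm sc}(x).$$
Normalize
$$\beta_0=\sum_{0\le j<K}U_j,\qquad \alpha_0=\sum_{k\le j<k+K}U_j$$
in this inner product. Call the results $\beta$ and $\alpha$, and set $\rho=(\alpha,\beta)_k$.

For a function $\psi$, let $\psi^\circ(x)$ be its value at the point of $[-2-k^{-2},2+k^{-2}]$ nearest to $x$. Finally, for an integer $n\ge2p$, define the polynomial
$$\theta(t)=\int_0^t(1-s^2/n)^n\,ds .$$

**Proposition 3.1 (Primitive bounds).**

1. $1/201\le\rho\le1/2$ and $\int(\alpha^2+\beta^2)\,d\mu_{\rm sc}\le1550^2$.
2. $|U_j^\circ|\le(j+1)e^{j/k}$. The suprema and Lipschitz constants of $\alpha^\circ,\beta^\circ$ are at most $k^C$ in absolute value.
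3. On $[-\sqrt n,\sqrt n]$, $\theta$ is odd and nondecreasing, $1-t^2\le\theta'(t)\le1$, and $|\theta^{(j)}|\le C_j$ for $0\le j\le p+1$. For $r\ge1$, the absolute values of the coefficients of $r\theta(t/r)$ sum to at most $e$.

*Proof.* Let $\cosh h=1+k^{-2}$, so that $0<h\le\sqrt2/k$. For $i\le j<k+K$, equation (1) and the identity $U_iU_j=\sum_{l=0}^iU_{j-i+2l}$ give
$$k^2(U_i,U_j)_k=\sum_{l=0}^ie^{-(j-i+2l+1)h}\in\Big[\frac{i+1}5,\ i+1\Big].$$
The lower bound holds because the terms have geometric mean $e^{-(j+1)h}\ge1/5$. After multiplication by $k^2/K^3$, the numbers $(\beta_0,\beta_0)_k$, $(\alpha_0,\beta_0)_k$ and $(\alpha_0,\alpha_0)_k$ therefore lie in $[1/15,1]$, $[1/10,1]$ and $[80,401]$. This gives part 1.

Part 2 follows from $U_j(2\cosh s)=\sum_{l=0}^je^{(j-2l)s}$ and Markov's inequality for derivatives of polynomials.

For part 3, Bernoulli's inequality bounds $\theta'$ from below. For $0\le j\le p$, the $j$th derivative of $(1-s^2/n)^n$ has absolute value at most $C_j(1+|s|)^je^{-s^2/2}$. The coefficient sum is $r\int_0^{1/r}(1+s^2/n)^n\,ds\le e$. ∎

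## 4 Masked Spectral-Chain Hard Instance

**The block chain revisited.** The instance of [1] has $N$ blocks. Each block is a path that is forced at one end and read at the other, and a gradient query advances one layer along it. Linear queries do not respect this order. For example, a generic contraction $D^3f(0)[w,w,\cdot]$ has components along the readouts of all blocks. Making the potential flat near zero would stop this query, but an integral of $f$ would still see every block.

We make two changes.

- **All blocks share one matrix.** For a random vector $\xi$, the vectors $U_j(G)\xi$ are almost orthonormal, and $G$ acts on them as the adjacency matrix of a path. Each fresh $\xi$ thus creates a new block, with entry $\beta(G)\xi$ and readout $\alpha(G)\xi$.
- **The nonlinearity is hidden globally.** We use polynomial links and add Gaussian noise to every coefficient of degree at least three. A linear query then becomes a noisy linear measurement of the coefficients, wherever in space it looks.

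Fix integers $N,K\ge1$ and reals $r,\tau$ satisfying
$$30\le r\le30K,\qquad \tau\ge\max\{N,K,p,2\},\qquad \tau^{C_\star}\le d\le e^K.\tag{2}$$
Set
$$\lambda=\frac{\rho}{1000},\quad \delta=\frac{\lambda\rho^3}{40},\quad \mu=\frac1\delta,\quad \epsilon_0=\frac{\delta}{10^4},\quad R=C_0Nr^3,\quad n=\lceil(4000R)^2\rceil+2p.$$
The first four numbers lie between positive absolute constants. Here $C_0$ is a large absolute constant, and the absolute constant $C_\star$ is chosen last. In particular, every factor $\tau^C$ below is at most $d^{1/100}$.

Write $\hat u=r\theta(u/r)$ and define the *link*
$$\phi(u,v)=\lambda(\hat u^4-\hat u^3\hat v)+\mu\Big(\frac{\hat v^4}4-\frac{\hat v^3}3\Big).$$
It is a polynomial of degree $J\le\tau^C$. By Proposition 3.1,
$$\phi(u,v)=-\frac\mu3v^3+\sum_{l+l'\ge4}c_{ll'}u^lv^{l'},\qquad\sum|c_{ll'}|\le C.\tag{3}$$

Let $\chi:\mathbb R^d\to[0,1]$ be a fixed smooth function of $\|x\|^2/R^2$ that equals $1$ for $\|x\|\le R$ and $0$ for $\|x\|\ge2R$. Then $\|D^j\chi\|\le C_jR^{-j}$. Define the Euclidean space $\mathcal H$ and the feature map $\Psi$ by
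$$\mathcal H=\bigoplus_{j=3}^J(\mathbb R^d)^{\otimes j},\qquad\Psi(x)=\Big(\Big(\frac{x}{4R}\Big)^{\otimes j}\Big)_{j=3}^J .$$

**Definition 4.1 (Masked spectral chain).** Draw independently a GOE matrix $G$, vectors $\xi_1,\dots,\xi_{N+1}\sim N(0,I/d)$, and a standard Gaussian $Z\in\mathcal H$. Put
$$H=k^2(2I-G)+2I,\qquad a_i=\alpha(G)\xi_i,\qquad b_i=\beta(G)\xi_i .$$
Write $u_i=\langle a_i,x\rangle$, $v_i=\langle b_i,x\rangle$ and $u_0=\rho$. With $c_\beta=\mathbb E\operatorname{tr}(\beta^\circ(G)^2)/d$, define
$$\Phi(x)=\sum_{i=0}^N\phi(u_i,v_{i+1}),\qquad E(x)=\frac{\langle Z,\Psi(x)\rangle}{\sqrt d}+\frac{\mu c_\beta\|x\|^2}{d}\sum_{i=1}^Nv_{i+1},$$
$$F(x)=\tfrac12x^\top Hx+\chi(x)\big(\Phi(x)+E(x)\big).$$

**Remark (The cubic terms).** The last term of $E$ is negligible in size. Its purpose is to cancel, to leading order, the trace of the cubic terms $-\mu v_{i+1}^3/3$. Without it, the gradient of the Laplacian would carry too much information about future entries. For the same reason the link couples blocks through $u^3v$ and has no term $u^2v$.

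The first two lemmas describe the geometry of $F$. They are proved in Appendix A.

**Lemma 4.2 (Gap and smoothness).** There is an event $\mathcal E$ of probability at least $0.9$ on which $\|G\|\le2+k^{-2}$ and
$$F(0)-\inf F\le CN,\qquad\|D^2F\|\le CK^2,\qquad\|D^{q+1}F\|\le C_pr^{3-q}\quad(2\le q\le p).$$

**Lemma 4.3 (Stationary points reach the tail).** On $\mathcal E$, every $x$ with $\|\nabla F(x)\|\le\epsilon_0$ satisfies $\|x\|\le R$ and $u_{N+1}\ge\rho/2$.

The next two lemmas limit what linear queries can learn. They are proved in Appendix B.

**Lemma 4.4 (Cost of crossing a block).** Let $\mathcal G$ be the $\sigma$-field generated by an independent seed and $2Kd$ adaptive measurements of a GOE matrix $G$. With probability at least $1-1/(400N)$,
$$\big\|\mathbb E[U_j^\circ(G)\mid\mathcal G]\big\|\le\tau^Cd^{-1/2}\qquad\text{for all }k\le j\le2k .$$

**Lemma 4.5 (Tail hiding for linear queries).** For every method that makes at most $NKd$ linear queries to $F$, the event
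$$\mathcal A=\big\{\|G\|\le2+k^{-2},\ \ \|x_{\rm out}\|\le R,\ \ \langle a_{N+1},x_{\rm out}\rangle\ge\rho/2\big\}$$
has probability at most $0.1$.

## 5 Main Results

Define
$$\Gamma_p=\max_{r\ge1}\ \min_{1\le q\le p}\big(L_q\epsilon^{q-1}r^{q-3}\big)^{1/q},$$
and let $r_\star$ attain the maximum. This is the scale of [1], up to factors depending only on $p$. The term $q=1$ shows that $r_\star$ exists and that $r_\star^2\le L_1/\Gamma_p$.

**Theorem 5.1 (Main lower bound).** There is an absolute constant $C_\star$, and for each $p\ge1$ there are $c_p,C_p>0$, with the following property. Put
$$\tau=\Delta L_1\epsilon^{-2},\qquad K_\star=\max\big\{\sqrt{L_1/\Gamma_p},\ \log d\big\}.$$
If $d\ge\tau^{C_\star}$ and $\tau\ge C_pK_\star^2$, then $\mathsf Q_\epsilon\ge c_p\,d\tau/K_\star$. In particular, if also $\log d\le\sqrt{L_1/\Gamma_p}$, then
$$\mathsf Q_\epsilon\ \ge\ c_p\,d\,\Delta L_1^{1/2}\Gamma_p^{1/2}\epsilon^{-2}.$$
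For fixed $p\ge2$ and $\Delta,L_1,\dots,L_p$, all sufficiently small $\epsilon$, and every $d$ with $\tau^{C_\star}\le d\le\exp\sqrt{L_1/\Gamma_p}$, this gives
$$\mathsf Q_\epsilon\ge c_p\,d\,\Delta L_1^{1/2}\cdot\begin{cases}L_2^{1/4}\epsilon^{-7/4},&p=2,\\ L_3^{1/6}\epsilon^{-5/3},&p=3,\\ \min_{q\le p}L_q^{1/(2q)}\,\epsilon^{-5/3},&p\ge4.\end{cases}$$

**Remark (Matching upper bounds).** For small $\epsilon$, the method of [5] uses $O(\Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4})$ gradients. The method of [4] uses $O(\Delta L_1^{1/2}L_3^{1/6}\epsilon^{-5/3}\log\tau)$ values and gradients. Each call costs at most $d+1$ linear queries. In the stated range of dimensions we therefore have, for $p=2$,
$$\mathsf Q_\epsilon=\Theta\big(d\,\Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4}\big).$$
For every $p\ge3$, the dependence $d\epsilon^{-5/3}$ is tight up to one logarithm.

**Remark (Particular oracles).** An oracle that returns $w$ linear functionals per call must be called at least $\mathsf Q_\epsilon/w$ times. The choice $w=d+1$ gives the rates of [1], for randomized methods. The rates are unchanged if each call also returns a bounded number of Hessian diagonals, vector-valued tensor contractions, and exact smoothed gradients. In particular, the exponent still saturates at $5/3$ for $p\ge4$ when derivatives of every order may be probed.

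**Remark (Scope).** Unlike [1], we do not give explicit constants, and we have not optimized $C_\star$. Taking $d=\lceil\tau^{C_\star}\rceil$ recovers the bound of [1], up to a factor depending on $p$, whenever $\sqrt{L_1/\Gamma_p}\ge\log\tau$. In the remaining regime, where acceleration saves less than a logarithm, we lose a factor $O(\log\tau)$.

We now calibrate the instance.

**Condition 5.2 (Calibrated parameters).** For sufficiently small $c_1>0$, and then sufficiently small $c_2>0$, both depending only on $p$, set
$$K=\lceil K_\star\rceil,\quad r=30r_\star,\quad N=\Big\lfloor\frac{c_2\tau}{K^2}\Big\rfloor,\quad\gamma=\frac{c_1L_1}{K^2},\quad\varsigma=\frac{\epsilon}{\gamma\epsilon_0},\quad f(x)=\gamma\varsigma^2F(x/\varsigma).$$

*Proof of Theorem 5.1.* If $C_p$ is large, then (2) holds and $N\ge c_2\tau/(2K^2)\ge1$. Also $\gamma\le c_1\Gamma_p$. On $\mathcal E$, Lemma 4.2 gives $\|D^2f\|\le Cc_1L_1$ and, for $2\le q\le p$,
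$$\|D^{q+1}f\|\le C'_p\gamma^q\epsilon^{1-q}r_\star^{3-q}\le C'_pc_1L_q .$$
Moreover,
$$f(0)-\inf f\le CN\epsilon^2/\gamma\le C(c_2/c_1)\Delta .$$
Hence $f\in\mathcal F^d_{1:p}(\Delta,L_1,\dots,L_p)$ on $\mathcal E$.

Linear queries to $f$ are linear queries to $F$, and $\|\nabla f(\varsigma x)\|\le\epsilon$ exactly when $\|\nabla F(x)\|\le\epsilon_0$. Suppose a method with budget $NKd$ succeeded with probability at least $1/2$ on the whole class. By Lemma 4.3, its rescaled output would satisfy $\mathbb P(\mathcal A)\ge0.45$. This contradicts Lemma 4.5. Thus $\mathsf Q_\epsilon>NKd\ge c_pd\tau/K_\star$.

For small $\epsilon$, we have $\Gamma_p=(L_p\epsilon^{p-1})^{1/p}$ when $p\in\{2,3\}$. When $p\ge4$, the choice $r=\epsilon^{-1/3}$ gives $\Gamma_p\ge\epsilon^{2/3}\min_qL_q^{1/q}$. In all cases $\tau\Gamma_p/L_1\to\infty$, so the last display of the theorem follows. ∎

## 6 Conclusion

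In high dimension, the exponents $7/4$ and $5/3$ govern every method that learns the objective through linear measurements, with $d$ measurements counted as one gradient. Partial gradients, higher derivatives and nonlocal averages do not change them. Our argument leaves open the smallest dimension for which this holds, and whether the sharp bound persists when $\log d$ is much larger than $\sqrt{L_1/\Gamma_p}$.

# Appendix

## A Proofs for the Construction

### A.1 Proof of Lemma 4.2

**The event.** Let $V=[b_1,a_1,\dots,b_{N+1},a_{N+1}]$, and let $Z_j$ be the degree-$j$ part of $Z$. Define $\mathcal E$ by the conditions
$$\|G\|\le2+k^{-2},\qquad\|V\|\le2000,\qquad\Big\|V^\top H^{-1}V-I_{N+1}\otimes\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}\Big\|\le d^{-1/8},\tag{4}$$
together with $\|Z_j\|_{\rm op}\le Cj\sqrt d$ for all $j$, where $\|\cdot\|_{\rm op}$ is the multilinear operator norm.

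By (G4), the first condition has probability at least $0.99$. It implies $I\preceq H\preceq(4k^2+3)I$.

Under this condition, each entry of $V^\top V$ and of $V^\top H^{-1}V$ has the form $\xi_i^\top\psi^\circ(G)\xi_j$, where $\psi^\circ$ is bounded and Lipschitz with constants $\tau^C$. Given $G$, this quantity has mean $\mathbf 1_{i=j}\operatorname{tr}\psi^\circ(G)/d$ and variance at most $\tau^C/d$. By (G2)–(G4), it is within $\tau^Cd^{-1/4}$ of $\mathbf 1_{i=j}\int\psi\,d\mu_{\rm sc}$ in $L^1$. Summing over entries and using Markov's inequality and Proposition 3.1 gives the rest of (4), except with probability $0.01$.

For $Z_j$, take a $1/(2j)$-net of the sphere with at most $(1+4j)^d$ points. The operator norm is at most twice the maximum over $j$-tuples from the net. A union bound gives $\|Z_j\|_{\rm op}\le Cj\sqrt d$ except with probability $e^{-jd}$. Thus $\mathbb P(\mathcal E)\ge0.9$.

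**Smoothness.** Work on $\mathcal E$, and let $\|x\|\le2R$ and $0\le q\le p+1$. The $q$th derivative of the first term of $E$ has norm at most
$$C\sum_{j}j^{q+1}2^{q-j}(4R)^{-q}.$$
The second term of $E$ is a cubic form of norm at most $\tau^C/d\le R^{-3}$. Hence
$$\|D^qE(x)\|\le C_qR^{-q}.\tag{5}$$

All $|u_i|$ and $|v_i|$ are at most $4000R\le\sqrt n$. By Proposition 3.1, the $q$th partial derivatives of $\phi$ are then bounded by $C_qr^{4-q}$. The links involve disjoint sets of coordinates of $V^\top x$. For $q\ge2$ we may therefore use the inequality $\sum_i\prod_{l=1}^q|w_i^{(l)}|\le\prod_{l=1}^q\|w^{(l)}\|$. This gives
$$\|D^q\Phi\|\le CNr^{4-q}\quad(q=0,1),\qquad\|D^q\Phi\|\le C_qr^{4-q}\quad(q\ge2).\tag{6}$$

In the Leibniz expansion of $D^q(\chi(\Phi+E))$, a term with $l\ge1$ derivatives on $\chi$ is at most $C_qNr^{4-q}(r/R)^l\le C_qr^{4-q}$. So $\|D^q(\chi(\Phi+E))\|\le C_qr^{4-q}$ on $\mathbb R^d$ for $2\le q\le p+1$. The derivative bounds follow, since $\|H\|\le CK^2$ and $r\le30K$.

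**Gap.** Young's inequality and $\mu\ge2\lambda$ give $\phi\ge\mu(\hat v^4/8-\hat v^3/3)\ge-C$. Hence $F\ge-CN$, while $F(0)=\lambda\hat u_0^4\le1$. ∎

### A.2 Proof of Lemma 4.3

By (5) and (6), $\|\nabla F(x)\|\ge\|x\|-CNr^3$, with $C$ independent of $C_0$. For large $C_0$, the hypothesis therefore forces $\|x\|<R$, where $\chi=1$.

For $1\le i\le N+1$, define
$$\pi_i=-\partial_v\phi(u_{i-1},v_i)=\theta'(v_i/r)\big[\lambda\hat u_{i-1}^3+\mu\hat v_i^2(1-\hat v_i)\big].$$
Set $\pi'_{N+1}=0$, and for $i\le N$ define
$$\pi_i'=-\partial_u\phi(u_i,v_{i+1})=\theta'(u_i/r)\,\lambda\hat u_i^2(3\hat v_{i+1}-4\hat u_i).$$
The vector $\pi=(\pi_1,\pi_1',\dots,\pi_{N+1},\pi'_{N+1})$ has norm at most $CNr^3$, and
$$V^\top x=V^\top H^{-1}V\pi+V^\top H^{-1}(\nabla F-\nabla E).$$
Since $CNr^3d^{-1/8}+2000(\epsilon_0+C/R)\le\delta$, equations (4) and (5) yield
$$|v_i-\pi_i-\rho\pi_i'|\le\delta,\qquad|u_i-\rho\pi_i-\pi_i'|\le\delta.\tag{7}$$
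Consequently,
$$|v_i-\rho u_i-(1-\rho^2)\pi_i|\le2\delta,\qquad|u_i-\rho v_i-(1-\rho^2)\pi_i'|\le2\delta.\tag{8}$$

**A maximum principle.** Let $M$ be the largest of the numbers $|u_i|,|v_i|$, and suppose that $M>3$.

- If $|u_i|=M$, then $u_i\pi'_i\le0$, because either $i=N+1$ or $|\hat v_{i+1}|\le|\hat u_i|$.
- If $|v_i|=M$, then $|\hat v_i|\ge\max\{2,|\hat u_{i-1}|\}$. Since $\mu\ge2\lambda$, we get $v_i\pi_i\le0$.

In either case (8) gives $(1-\rho)M\le2\delta$, a contradiction. So $M\le3$.

Since $r\ge30$, every factor $\theta'$ above lies in $[0.99,1]$, and each hat multiplies its argument by a number in that interval. In particular,
$$|\pi_i'|\le63\lambda|u_i|\le\min\{|u_i|/2,\ 0.19\rho\}.$$
Then (8) gives $|u_i|\le|v_i|+4\delta$, and (7) gives $\pi_i\le\frac54|v_i|+2\delta$.

**Propagation.** Assume $u_{i-1}\ge\rho/2$, which holds for $i=1$. If $v_i\le3/4$, then $\pi_i\ge\lambda\rho^3/9+\mu v_i^2/5$. This would imply
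$$\frac{\lambda\rho^3}9\le\frac54|v_i|-\frac\mu5v_i^2+2\delta\le\frac2\mu+2\delta=\frac{\lambda\rho^3}{10},$$
which is false. Thus $v_i>3/4$, and (8) gives $u_i\ge0.75\rho-0.19\rho-2\delta\ge\rho/2$. Induction completes the proof. ∎

## B Proofs of the Information Bounds

### B.1 Two auxiliary lemmas

**Lemma B.1 (Resampling).** Let $\mathcal G$ be generated by a seed and $m\ge1$ adaptive measurements of a GOE matrix $G$.

1. There is a GOE matrix $G'$, independent of $\mathcal G$, such that $G-G'$ lies in the span of the measured directions and $\mathbb E\|G-G'\|_F^2=4m/d$.
2. Let $\psi:\mathbb R\to\mathbb R$ be Lipschitz and put $\bar\psi=\mathbb E\operatorname{tr}\psi(G)/d$. If $\mathcal L$ is a $\mathcal G$-measurable linear map into a Euclidean space, with Hilbert–Schmidt norm at most $h$, then
$$\mathbb E\|\mathcal L(\psi(G)-\bar\psi I)\|^2\le6\operatorname{Lip}(\psi)^2h^2m/d.$$

*Proof.* Replace the $m$ measured coordinates of $G$ by fresh $N(0,\sigma^2)$ variables. By (G1), the result has the properties in part 1.

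Orthogonal invariance gives $\mathbb E[\psi(G')\mid\mathcal G]=\bar\psi I$. By (G3) and Jensen's inequality,
$$\mathbb E\big\|\mathbb E[\psi(G)\mid\mathcal G]-\bar\psi I\big\|_F^2\le4\operatorname{Lip}(\psi)^2m/d .$$
By (G1)–(G3), the conditional variances of the coordinates of $\mathcal L\psi(G)$ sum to at most $2\operatorname{Lip}(\psi)^2h^2/d$. Adding the two contributions proves part 2. ∎

**Lemma B.2 (Bessel's inequality along an Itô process).** Let $B$ be a Brownian motion. Let $e_1,\dots,e_m$ be orthonormal vectors, with $e_j$ determined by $B$ up to time $j-1$. Let $X_s=\int_0^s\mathsf v\,dB+\int_0^s\mathsf w\,du$ be a finite-dimensional Itô process. Then
$$\Big(\mathbb E\int_0^m|\langle e_{\lceil s\rceil},X_s\rangle|^2ds\Big)^{1/2}\le\Big(\mathbb E\int_0^m\|\mathsf v\|^2ds\Big)^{1/2}+\Big\|\int_0^m\|\mathsf w\|\,ds\Big\|_{L^2}.$$

*Proof.* The martingale part $X'$ satisfies $\langle e_{\lceil s\rceil},X'_s\rangle=\mathbb E[\langle e_{\lceil s\rceil},X'_m\rangle\mid B_u,\,u\le s]$. By Jensen's and Bessel's inequalities, its squared contribution is at most $\mathbb E\|X'_m\|^2=\mathbb E\int\|\mathsf v\|^2ds$.

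For the drift, fix $u$. By Bessel's inequality, the function $s\mapsto\mathbf 1_{s>u}\langle e_{\lceil s\rceil},\mathsf w_u\rangle$ has $L^2(ds)$ norm at most $\|\mathsf w_u\|$. Now integrate over $u$ using Minkowski's inequality. ∎

### B.2 Proof of Lemma 4.4

We show that the conditional mean of the generating function (1) is close to an entire function of controlled growth. Its high Taylor coefficients are then small.

Condition on the seed. Put $t=2K=k/200$ and $m=td$. Let $M_1,\dots,M_m$ be the measured directions and $\sigma g_1,\dots,\sigma g_m$ the answers. Define
$$A=\sigma\sum_{j\le m}g_jM_j,\qquad\mathcal S(X)=\sigma^2\sum_{j\le m}M_jXM_j,\qquad\Sigma=\mathcal S(I).$$
Complete the $M_j$ to an orthonormal basis of the symmetric matrices. For symmetric $X$,
$$\sigma^2\sum_{\text{all }j}M_jXM_j=\frac{(\operatorname{tr}X)I+X}{d}.\tag{9}$$
Thus $0\preceq\Sigma\preceq(1+1/d)I$ and $\operatorname{tr}\Sigma=2t$. Since the tensors $M_j\otimes M_j$ are orthonormal, $\mathcal S$ has Hilbert–Schmidt norm at most $\sigma^2\sqrt m=2\sqrt{t/d}$.

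Let $\mathbb T$ be the circle $|\zeta|=e^{-2/k}$, with normalized arc length. For nonreal $\zeta\in\mathbb T$, put $\Lambda=k/|\operatorname{Im}\zeta|\ge k$. If $A',\Sigma'$ are real symmetric, $\Sigma'\preceq(1+1/d)I$, and $w\in\mathbb C^d$ is a unit vector, then
$$\big|\operatorname{Im}\,w^*(\zeta^{-1}I-A'+\zeta\Sigma')w\big|\ge|\operatorname{Im}\zeta|\,(e^{4/k}-1-1/d)\ge3/\Lambda .$$
Therefore
$$\|(I-\zeta A'+\zeta^2\Sigma')^{-1}\|\le\Lambda.\tag{10}$$
Fix such a $\zeta$ in Steps 1 and 2, and write
$$\mathcal R=(I-\zeta G+\zeta^2I)^{-1},\qquad P=\mathbb E[\mathcal R\mid\mathcal G],\qquad Q=(I-\zeta A+\zeta^2\Sigma)^{-1}.$$

**Step 1: $P$ is close to $Q$.** Let $\nu=\operatorname{tr}\mathcal R/d$ and $\nu_0=\mathbb E\nu$. The derivative of $\mathcal R$ in direction $M$ is $\zeta\mathcal RM\mathcal R$. Gaussian integration by parts in the unmeasured directions, together with (9), gives
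$$\mathbb E[(G-A)\mathcal R\mid\mathcal G]=\zeta\,\mathbb E\big[(\nu I+\mathcal R/d-\mathcal S(\mathcal R))\mathcal R\mid\mathcal G\big].$$
Substitute this into the conditional mean of $I=(I-\zeta G+\zeta^2I)\mathcal R$, and multiply on the left by $Q$. We obtain
$$Q-P=\zeta^2Q\,\mathbb E\big[\big((1-\nu)I-\mathcal R/d+\mathcal S(\mathcal R-I)\big)\mathcal R\mid\mathcal G\big].\tag{11}$$

The same identity holds with no measurements, in which case $Q=I$ and $\mathcal S=0$. Its normalized trace then reads
$$(1-\nu_0)(1-\zeta^2\nu_0)=-\zeta^2\,\mathbb E\big[(\nu-\nu_0)^2+\operatorname{tr}(\mathcal R^2)/d^2\big].$$
By (G2), $\mathbb E|\nu-\nu_0|^2\le2\Lambda^4/d^2$.

Since $\zeta\mathcal R=((\zeta+\zeta^{-1})I-G)^{-1}$, the imaginary part of $\zeta\nu_0$ has the sign of $\operatorname{Im}\zeta$. The imaginary part of $\zeta^{-1}$ has the opposite sign. Hence
$$|1-\zeta^2\nu_0|=|\zeta|\,|\zeta^{-1}-\zeta\nu_0|\ge|\operatorname{Im}\zeta|.$$
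It follows that $\mathbb E|1-\nu|\le\Lambda^C/d$.

Next write $\mathcal S(\mathcal R-I)=\mathcal S(\mathcal R-\nu_0I)+(\nu_0-1)\Sigma$. The function $x\mapsto(1-\zeta x+\zeta^2)^{-1}$ is $\Lambda^2$-Lipschitz. Lemma B.1, applied to its real and imaginary parts, gives $\mathbb E\|\mathcal S(\mathcal R-\nu_0I)\|_F\le Ct\Lambda^2d^{-1/2}$. So (11) yields
$$\mathbb E\|P-Q\|\le\Lambda^Cd^{-1/2}.\tag{12}$$

**Step 2: the determinant.** By (G1), we may interpolate with independent Brownian bridges and write $g_j=B_j-B_{j-1}$ for a Brownian motion $B$. With $M=M_{\lceil s\rceil}$ at time $s$, put
$$A_s=\sigma\int_0^sM\,dB,\qquad\Sigma_s=\sigma^2\int_0^sM^2\,du,\qquad Q_s=(I-\zeta A_s+\zeta^2\Sigma_s)^{-1},\qquad X_s=Q_s-I .$$
By (10), $\|Q_s\|\le\Lambda$ at all times. Itô's formula gives $dX_s=\mathsf v\,dB+\mathsf w\,ds$, where
$$\mathsf v=\sigma\zeta\,Q_sMQ_s,\qquad\mathsf w=\sigma^2\zeta^2\,Q_sMX_sMQ_s .$$
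Thus $\|\mathsf v\|_F\le\sigma\Lambda^2$ and $\|\mathsf w\|_F\le2\sigma^2\Lambda^3$. Also $\mathbb E\|X_s\|_F^2\le\Lambda^C$, because $X_s=Q_s(\zeta A_s-\zeta^2\Sigma_s)$, $\mathbb E\|A_s\|_F^2\le2t$ and $\|\Sigma_s\|_F\le2t$.

Using the branch of the logarithm that is continuous in $s$ and starts at zero, define
$$\mathcal D=\log\det(I-\zeta A+\zeta^2\Sigma)+\zeta\operatorname{tr}A-\zeta^2t .$$
A second application of Itô's formula gives
$$d\log\det Q_s^{-1}=-\sigma\zeta\operatorname{tr}(Q_sM)\,dB+\sigma^2\zeta^2\big[\operatorname{tr}(Q_sM^2)-\tfrac12\operatorname{tr}(Q_sMQ_sM)\big]ds .$$
The bracket equals $\frac12-\frac12\operatorname{tr}(X_sMX_sM)$. Since $\sigma^2m=2t$,
$$\mathcal D=-\sigma\zeta\int_0^m\operatorname{tr}(X_sM)\,dB-\frac{\sigma^2\zeta^2}2\int_0^m\operatorname{tr}(X_sMX_sM)\,ds .$$

Lemma B.2 gives $\mathbb E\int_0^m|\operatorname{tr}(X_sM)|^2ds\le\Lambda^C$.

The second integrand pairs $X_s\otimes X_s$ with a fixed rearrangement of the indices of $M\otimes M$. These rearranged tensors are orthonormal as $M$ runs over $M_1,\dots,M_m$. The process $X_s\otimes X_s$ has diffusion coefficient $\mathsf v\otimes X_s+X_s\otimes\mathsf v$ and drift $\mathsf w\otimes X_s+X_s\otimes\mathsf w+\mathsf v\otimes\mathsf v$. Their $L^2$ norms are at most $\sigma\Lambda^C$ and $\sigma^2\Lambda^C$. So Lemma B.2 also gives $\mathbb E\int_0^m|\operatorname{tr}(X_sMX_sM)|^2ds\le\Lambda^C$.

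By the Itô isometry and Cauchy–Schwarz,
$$\mathbb E|\mathcal D|\le(\sigma+\sigma^2\sqrt m)\Lambda^C\le\Lambda^Cd^{-1/2}.\tag{13}$$

**Step 3: an entire function.** Define
$$\Xi(\zeta)=e^{\zeta\operatorname{tr}A-\zeta^2t}\operatorname{adj}(I-\zeta A+\zeta^2\Sigma).$$
This function is entire, and it equals $e^{\mathcal D}Q$ at nonreal points of $\mathbb T$.

For any complex matrix $X$, the norm of $\operatorname{adj}(I+X)$ is the product of the $d-1$ largest singular values of $I+X$. Applying $s^2\le e^{s^2-1}$ to each gives Carleman's inequality,
$$\|\operatorname{adj}(I+X)\|\le\exp\big(\tfrac12+\operatorname{Re}\operatorname{tr}X+\tfrac12\|X\|_F^2\big).$$

We have $\|\Sigma\|_F^2\le4t$. By Chebyshev's inequality, $\|A\|_F^2\le4t$ except with probability $2/m$. In that case, on the circle $|\zeta|=2$,
$$\|\Xi(\zeta)\|\le\exp\big(\tfrac12+4t+4\|A\|_F^2+16\|\Sigma\|_F^2\big)\le e^{85t}.$$
Let $\Xi_{<k}$ be the Taylor polynomial of $\Xi$ of degree $k-1$. Cauchy's estimates and $d\le e^K$ give, on $\mathbb T$,
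$$\|\Xi-\Xi_{<k}\|\le2^{1-k}e^{85t}\le2e^{-k/4}\le1/d.\tag{14}$$

**Step 4: comparing coefficients.** Put $P_j=\mathbb E[U_j^\circ(G)\mid\mathcal G]$ and $P^\circ=\sum_{j\ge0}\zeta^jP_j$. By Proposition 3.1, this series converges on $\mathbb T$, and the terms with $j>k^2$ contribute at most $Ck^3e^{-k}\le1/d$. By (1), (10) and (G4),
$$\mathbb E\|P^\circ-P\|\le4\Lambda e^{-d/(4k^4)}\le\Lambda/d.$$

The part of $\mathbb T$ with $|\operatorname{Im}\zeta|<k^{-3}$ has measure at most $1/(4k^2+4)$. On the rest, $\Lambda\le k^4$, so (12) and (13) give
$$\mathbb E\big[\|P^\circ-Q\|+\Lambda|\mathcal D|\big]\le\tau^Cd^{-1/2}.$$
Apply Fubini's theorem, and then Markov's inequality twice. With probability at least $1-1/(800N)$, we have
$$\|P^\circ-Q\|+\Lambda|\mathcal D|\le\tau^Cd^{-1/2}\le1$$
outside a set $O\subset\mathbb T$ of measure at most $1/(2k^2+2)$. Outside $O$ we also have $\|\Xi-Q\|\le2\Lambda|\mathcal D|$. Together with (14), this shows that the matrix polynomial
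$$W(\zeta)=\sum_{j\le k^2}\zeta^jP_j-\Xi_{<k}(\zeta)$$
has norm at most $\tau^Cd^{-1/2}$ outside $O$.

Each of the $k^2+1$ Fourier coefficients of $W$ on $\mathbb T$ has norm at most $\int_{\mathbb T}\|W\|$. Hence $\sup_{\mathbb T}\|W\|\le(k^2+1)\int_{\mathbb T}\|W\|$, and so $O$ carries at most half of the integral. It follows that $\int_{\mathbb T}\|W\|\le\tau^Cd^{-1/2}$.

For $k\le j\le2k$, the coefficient of $\zeta^j$ in $W$ is $P_j$. Therefore $\|P_j\|\le e^4\int_{\mathbb T}\|W\|\le\tau^Cd^{-1/2}$. The total failure probability is at most $2/m+1/(800N)\le1/(400N)$. ∎

### B.3 Proof of Lemma 4.5

Fix the seed of the method, and pad its run to exactly $NKd$ queries.

**Step 1: linear queries as measurements.** For $1\le i\le N$, let $S_i\in\mathcal H$ be the sum of the cubic tensor
$$-\frac\mu3(4R)^3\operatorname{Sym}\Big(b_{i+1}^{\otimes3}-\frac{3c_\beta}dI\otimes b_{i+1}\Big)$$
and the tensors $c_{ll'}(4R)^{l+l'}a_i^{\otimes l}\otimes b_{i+1}^{\otimes l'}$ from (3). Here $\operatorname{Sym}$ averages over permutations of the indices. With $Y=d^{-1/2}Z+\sum_{i=1}^NS_i$, we have
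$$F(x)=(k^2+1)\|x\|^2-\frac{k^2}2x^\top Gx+\chi(x)\phi(u_0,v_1)+\chi(x)\langle Y,\Psi(x)\rangle .$$
Once $b_1$ is known, any linear query can therefore be answered using one measurement of $G$ and one measurement of $Y$.

A simulator answers the queries in $N$ phases. In phase $s$ it does the following.

1. It receives $\xi_s$ and computes $G\xi_s,\dots,G^K\xi_s$, and hence $b_s$, using $Kd$ measurements of $G$.
2. It answers $Kd$ queries, using $Kd$ measurements of $G$ and $Kd$ measurements of $Y$.
3. It computes $a_s$, using $kd$ further measurements of $G$.

Each of the two sequences of directions is kept orthonormal throughout the run. Components along old directions are evaluated from the recorded answers. Let $e_j$ be the $j$th direction used for $Y$, and let $\Pi_s$ be the projection onto the span of the $e_j$ of phase $s$.

In the *real experiment*, the measurement in direction $e_j$ returns $\langle e_j,Y\rangle$, and the method sees the true answers. In the *ideal experiment*, during phase $s$ it returns
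$$d^{-1/2}z_j+\Big\langle e_j,\sum_{i<s}S_i\Big\rangle,$$
where the $z_j$ are independent standard Gaussians. The simulator can compute this value itself, because it knows $a_i$ and $b_{i+1}$ for $i<s$.

Steps 2 and 3 concern the ideal experiment. Let $\mathcal G_s$ be generated by all the $z_j$ and by everything the simulator has seen through item 2 of phase $s$. This consists of a seed independent of $G$ and at most $\tau^Cd$ adaptive measurements of $G$. The projection $\Pi_s$ is $\mathcal G_s$-measurable. Write $a_i^\circ,b_i^\circ,S_i^\circ$ for the objects built from $\alpha^\circ,\beta^\circ$. They coincide with $a_i,b_i,S_i$ when $\|G\|\le2+k^{-2}$.

**Step 2: the remaining vectors are unpredictable.** We claim that there is an event $\mathcal E_s\in\mathcal G_s$, of probability at least $1-1/(100N)$, on which
$$\mathbb E\big[\langle w,y\rangle^{2J}\mid\mathcal G_s\big]^{1/(2J)}\le\tau^Cd^{-1/2}\tag{15}$$
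for all unit vectors $w$ and all $y\in\{a_i^\circ,b_{i+1}^\circ:s\le i\le N\}$.

For $y\ne a_s^\circ$, the vector $y$ is centered Gaussian given $(G,\mathcal G_s)$, with covariance at most $\tau^CI/d$. So (15) holds.

For $y=a_s^\circ$, restrict to the event $\|\xi_s\|\le2$, which fails with probability at most $1/d$. By (G1)–(G3) and $J\le\tau^C$, the fluctuation of $y$ about its conditional mean satisfies (15). It remains to bound that mean.

Apply Lemma B.1 to the history before phase $s$ to obtain $G'$, taking $G'=G$ if $s=1$. The matrix $G'$ is independent of that history and $\xi_s$. The new directions are orthogonal to the old ones, so they give the same answers on $G$ and on $G'$. Thus $\mathcal G_s$ is generated by a seed independent of $G'$ and $2Kd$ adaptive measurements of $G'$. By Lemma 4.4,
$$\big\|\mathbb E[\alpha^\circ(G')\xi_s\mid\mathcal G_s]\big\|\le\tau^Cd^{-1/2},$$
except with further probability $1/(400N)$.

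Moreover, $\xi_s$ is independent of $(G,G')$. Hence
$$\mathbb E\|(\alpha^\circ(G)-\alpha^\circ(G'))\xi_s\|^2=\frac1d\,\mathbb E\|\alpha^\circ(G)-\alpha^\circ(G')\|_F^2\le\frac{\tau^C}d .$$
By Jensen's and Markov's inequalities, the conditional mean of this difference has norm at most $\tau^Cd^{-1/2}$, except with probability $1/(400N)$. This proves the claim.

**Step 3: the remaining links are almost invisible.** We show that
$$\mathbb E\big[\|\Pi_sS_i^\circ\|^2\mathbf 1_{\mathcal E_s}\big]\le\tau^Cd^{-3/2}\qquad(i\ge s).\tag{16}$$
By (3) and the triangle inequality in $L^2$, it suffices to treat each tensor in $S_i^\circ$ separately.

*Degrees $j\ge4$.* Let $T=(4R)^jy_1\otimes\dots\otimes y_j$, with each $y_l$ as in (15). Let primes denote a conditionally independent copy given $\mathcal G_s$.

On $\mathcal E_s$, summing the square of (15) over a basis bounds the conditional $L^{2J}$ norm of $\|y_l'\|$ by $\tau^C$. Using (15) again, with $w$ in the direction of $y'_l$, bounds the conditional $L^{2J}$ norm of $\langle y_l,y_l'\rangle$ by $\tau^Cd^{-1/2}$. Since $\Pi_s$ has rank $Kd$, the Cauchy–Schwarz and Hölder inequalities give
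$$\begin{aligned}\mathbb E[\|\Pi_sT\|^2\mid\mathcal G_s]&=\big\langle\Pi_s,\mathbb E[TT^\top\mid\mathcal G_s]\big\rangle\le\sqrt{Kd}\ \mathbb E[\langle T,T'\rangle^2\mid\mathcal G_s]^{1/2}\\&\le\sqrt{Kd}\,\big(16R^2\tau^Cd^{-1/2}\big)^j\le\tau^Cd^{-3/2}.\end{aligned}$$
The last step uses $j\ge4$ and the fact that the base is at most $1$.

*Degree $3$.* Let $e$ be the symmetrized cubic part of one direction of phase $s$. Its matrix slices $e^{(1)},\dots,e^{(d)}$ satisfy $\sum_l\|e^{(l)}\|_F^2\le1$. Put
$$B=\beta^\circ(G),\qquad b=B\xi_{i+1},\qquad h(b)=\big\langle e,\ b^{\otimes3}-3c_\beta I\otimes b/d\big\rangle.$$
The function $h$ is odd, so it has mean zero given $(G,\mathcal G_s)$. By (G2),
$$\mathbb Eh(b)^2\le\frac{\tau^C}d\,\mathbb E\|\nabla h(b)\|^2,\qquad\partial_lh(b)=3\big\langle e^{(l)},bb^\top-c_\beta I/d\big\rangle .$$
Given $(G,\mathcal G_s)$, the derivative $\partial_lh(b)$ has mean $3\langle e^{(l)},B^2-c_\beta I\rangle/d$ and variance $18\|Be^{(l)}B\|_F^2/d^2$. Lemma B.1 with $\psi=(\beta^\circ)^2$ gives
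$$\mathbb E\sum_l\langle e^{(l)},B^2-c_\beta I\rangle^2\le\tau^C .$$
Therefore $\mathbb Eh(b)^2\le\tau^C/d^3$. Summing over the $Kd$ directions of the phase gives $\tau^C/d^2$. This completes the proof of (16).

**Step 4: comparing the experiments.** For a direction $e_j$ of phase $s$, put $\eta_j=\sqrt d\,\langle e_j,\sum_{i\ge s}S_i\rangle$. Let $\mathcal B$ be the event $\sum_j\eta_j^2>1/100$. We have
$$\sum_j\eta_j^2=d\sum_{s=1}^N\Big\|\Pi_s\sum_{i\ge s}S_i\Big\|^2 .$$
By (16), (G4) and Markov's inequality,
$$\mathbb P_{\rm ideal}(\mathcal B)\le0.01+2e^{-d/(4k^4)}+\tau^Cd^{-1/2}\le0.02 .$$

In the ideal experiment, $\xi_{N+1}$ is independent of $(G,x_{\rm out})$. When the first two conditions of $\mathcal A$ hold, $\langle a_{N+1},x_{\rm out}\rangle$ is conditionally a centered Gaussian with variance at most $\tau^C/d$. Hence $\mathbb P_{\rm ideal}(\mathcal A)\le0.01$.

Now condition on $G$ and all the $\xi_i$. Each run is then determined by the answers to the $Y$-measurements. After multiplication by $\sqrt d$, each answer is Gaussian with variance $1$ given the past; in the real experiment this follows from (G1). The conditional means in the two experiments differ by $\eta_j$, which is determined by the past.

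Introduce a *stopped experiment*, which adds the shift $\eta_j$ to the ideal mean only while $\sum_{l\le j}\eta_l^2\le1/100$. By the chain rule, the relative entropy of the ideal experiment with respect to the stopped one is at most $1/200$. By Pinsker's inequality, their total variation distance is at most $0.05$. The stopped and real experiments have the same density outside $\mathcal B$. Averaging over $G$ and the $\xi_i$, we conclude that
$$\mathbb P_{\rm real}(\mathcal A)\le\mathbb P_{\rm stopped}(\mathcal A\cup\mathcal B)\le0.01+0.02+0.05<0.1 .$$
This proves the lemma. ∎

## References

1. D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
2. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
3. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points II: first-order methods. *Math. Program.* 185, 2021.
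4. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.
5. H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *JMLR* 24, 2023.
6. H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.
7. H. Zhou, M. Sugiyama, T. Suzuki. Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791, 2026.
8. H. Zhang, W. Wu, F. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li, Z. Lin. Matching randomized first-order bounds for higher-order smooth nonconvex optimization. arXiv:2610.17074, 2026.
9. Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
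10. Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.
11. J. Traub, G. Wasilkowski, H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.
12. E. Birgin, J. Gardenghi, J. Martínez, S. Santos, Ph. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.* 163, 2017.
13. M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
14. P. Kacham, D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.
15. M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
16. U. Haagerup, S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.* 162, 2005.
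17. P. von Soosten, S. Warzel. Random characteristics for Wigner matrices. *Electron. Commun. Probab.* 24, 2019.
18. V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64, 2017.
19. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.
20. Z. D. Bai. Convergence rate of expected spectral distributions of large random matrices. Part I. Wigner matrices. *Ann. Probab.* 21, 1993.
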